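# Copy Lower Bounds for Decision and Identification Transfer to Forward Queries up to the Ambient Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm that can apply an $N$-dimensional state-preparation unitary, but not its inverse, is at least as powerful as one that receives copies of the prepared state. Isogai, Yoshida, and Murao proved a converse by simulating $q$ forward queries with $q$ copies, with error at most $q(r-1)/(N-1)$ for states in a known $r$-dimensional subspace. Goldin removed the subspace promise for $q\ll\sqrt N$. Consequently, a problem that needs $M$ copies needs $\Omega(\min\{M,\sqrt N\})$ forward queries, if the algorithm must succeed for every compatible unitary.

We determine how far this lossless transfer extends. For every bounded-error decision or identification problem with finitely many answers, we improve the bound to $\Omega(\min\{M,N\})$. The threshold $N$ is optimal, since some problems are solvable with $O(\sqrt{MN})$ forward queries. In particular, if states with different answers are a constant trace distance apart, forward queries save at most a constant factor in every ambient dimension. The improvement cannot come from simulating output states. For $2\le r\le N$, $q\le N/10$, and $m\ge q$, we show that the optimal error of simulating $q$ queries with $m$ copies is $\Theta(\min\{1,q^2r/(N(m+r))\})$. Without a subspace promise, simulation therefore needs $\Omega(q^2)$ copies once $q\gg\sqrt N$. Our transfer theorem instead uses an unbiased estimator of the acceptance probability with variance $O(q/m)$.

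## 1 Introduction

Many lower bounds in quantum learning and testing count copies of an unknown state $\psi$. A learner may, however, have the device that makes these copies, which is a unitary $U$ with $U|0\rangle=\psi$. It can then feed other inputs to the device and choose them adaptively. Whether a copy lower bound applies to this learner depends on the value of those additional experiments.

If $U^\dagger$ is also available, amplitude amplification can give a quadratic saving. Isogai, Yoshida, and Murao [1] showed that $U$ alone gives no asymptotic saving in PAC learning, in the worst case over the dimension $N$ on which $U$ acts. Their main tool reproduces the output state of any forward-query algorithm from copies, provided that $\psi$ occupies a small known subspace. They proposed it as a general way to transfer lower bounds. Goldin [2] gave a simulator that needs no such subspace and is accurate for $q\ll\sqrt N$ queries.

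Both restrictions matter when the device has little workspace. For example, testing whether a $D$-dimensional state is maximally mixed takes $\Theta(D/\varepsilon^2)$ copies [16]. A purification lives in dimension $N=D^2$, so these reductions yield only $\Omega(D)$ queries, with no dependence on $\varepsilon$.

This raises two questions. How accurately can forward queries be simulated by copies? Up to what size do copy lower bounds remain valid for forward queries? We show that the two questions have different thresholds.

### 1.1 Main Results

**Tasks and access model.** A *labeling problem* assigns one of finitely many labels to each state in a promise set, and asks for the label with probability at least $2/3$. Examples are property testing, hypothesis testing, and identification of a state from a packing, which is the problem behind the VC-dimension term in the PAC lower bounds of [8].

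Let $M$ be the number of copies needed and $Q$ the number of forward queries needed. As in [1], queries are uncontrolled, and the algorithm must succeed for every unitary on $\mathbb C^N$ that prepares the state. Here $N$ is fixed.

**Main theorems.**

**Theorem 1.1** (Informal version of Theorems 4.1 and 4.3). *Every labeling problem on $\mathbb C^N$ satisfies*
$$
\min\left\{\frac{M}{1600},\frac N{10}\right\}\le Q\le M .
$$
*For every $N\ge2$, there are decision problems with arbitrarily large $M$ and $Q=O(\sqrt{MN})$.*

Thus $Q=\Theta(M)$ holds for all labeling problems with $M=O(N)$, and it fails for some problems when $M/N\to\infty$. Tomography to constant accuracy takes $O(N)$ copies. The first case therefore contains every labeling problem whose classes are a constant trace distance apart (Corollary 4.2).

**Theorem 1.2** (Informal version of Theorem 5.1). *Let $\psi$ lie in a known subspace of dimension $2\le r\le N$, and let $1\le q\le N/10$ and $m\ge q$. In the worst case over $q$-query algorithms, the smallest trace-distance error with which the Haar-averaged output can be produced from $m$ copies is*
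$$
\Theta\left(\min\left\{1,\frac{q^2\,r}{N(m+r)}\right\}\right).
$$

At $m=q$, the optimal error is $\Theta(\min\{1,q\min\{q,r\}/N\})$. The bound of [1] is therefore tight up to a constant for $r\le q\le N/10$, and the range $q\lesssim\sqrt N$ of [2] cannot be enlarged.

For $r=N$ and $\sqrt N\ll q\le N/10$, there is a $q$-query algorithm whose output takes $\Omega(q^2)$ copies to reproduce. Nevertheless, every labeling problem solvable with $q$ queries is solvable with $O(q)$ copies.

**Table 1.** General reductions from forward queries to copies. The last row assumes $q\le N/10$ for the simulation error.

| Reference | Subspace promise | Simulation error with $q$ copies | Lower bound on $Q$ |
|---|---|---|---|
| [1] | dimension $r$ | $\le q(r-1)/(N-1)$ | $\Omega(\min\{M,N/r\})$ |
| [2] | none | $O(q/\sqrt{N-q})$ | $\Omega(\min\{M,\sqrt N\})$ |
| **This work** | any $2\le r\le N$ | $\Theta(\min\{1,q\min\{q,r\}/N\})$ | $\Omega(\min\{M,N\})$ |

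### 1.2 Method

**Estimation in place of simulation.** Average the acceptance probability of an algorithm over all unitaries preparing $\psi$. The result is a polynomial $g(\psi)$ of degree $q$ in $|\psi\rangle\langle\psi|$. It is therefore exactly the expectation of a Hermitian operator $G$ on $m\ge q$ copies. This operator need not lie between $0$ and $I$. For a decision problem, however, it suffices that $G$ has small variance. We prove the bound $16q/m$ for $q\le N/10$ and $m\ge7q$.

**Bounding the variance.** As in Hoeffding's decomposition [9, 10], the variance is a weighted sum of squared norms of derivatives of $g$. The difficulty is that moving $\psi$ also moves the other columns of $U$, which must remain orthogonal to it. A hybrid argument then adds $q$ amplitudes and loses a factor of $q$.

We write the perturbed acceptance probability as an inner product of two runs of the algorithm with non-unitary oracles, only one of which depends on the perturbation. An integration by parts over the Haar measure shows that the interference terms in that run are small, so squared amplitudes add.

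**The optimal simulator.** For Theorem 1.2, we store the unused copies and the record of the random unitary together in irreducible representations of $\mathrm U(r)$. Each query that meets the part of the known subspace orthogonal to $\psi$ then leaks with probability about $1/(m+r)$. The matching lower bound queries a Dicke state. The output has an exact number of particles in the mode $\psi$, and complete positivity forces every simulator to spread this number.

### 1.3 Related Works

**Simulation by copies.** The closest results are [1, Theorem 3.3] and [2, Theorem 1.5]. Our simulator uses the three-block decomposition of the unitary from [1], and we invoke their theorem in one parameter range. It also uses the Clebsch–Gordan description of a purified Haar-random unitary, as developed in [15].

Goldin's simulator is efficient and extends to isometries. We claim neither property for our constructions. Tang, Wright, and Zhandry [3] simulate forward and inverse queries with $O(q^2)$ copies at constant error. Theorem 1.2 shows that the quadratic cost can be necessary without any inverse queries.

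**Forward queries in fixed dimension.** Lower bounds for amplitude estimation appear in [4, 7]. Chen [5] estimates a pure state with $O(\min\{N^{3/2}/\varepsilon,N/\varepsilon^2\})$ forward queries, which beats copies once $M\gg N^2$. Together with [2], this placed the threshold for lossless transfer between $\sqrt N$ and $N^2$.

Wang, Carolan, and Childs [6] ask for the dimension dependence of distinguishing two known states, and record the upper bound $O(N^{3/2}/\varepsilon)$. Theorem 4.3 gives $O(\sqrt N/\varepsilon)$ for that problem.

### 1.4 Conclusion

Without a subspace promise, forward queries can be simulated at linear cost up to about $\sqrt N$ queries. Copy lower bounds for labeling problems survive up to about $N$. Both thresholds are optimal up to constants.

We do not determine the largest possible advantage when $M\gg N$. Our transfer theorem also does not cover sampling tasks, or tasks with several correct answers unless their hardness comes from a labeling problem.

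**Organization.** Section 2 fixes the model and collects facts about random isometries. Section 3 constructs the estimator, and Section 4 derives Theorem 1.1. Section 5 proves Theorem 1.2. Three lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Basic notation and access models

Let $\mathcal H=\mathbb C^N$ have basis $|0\rangle,\dots,|n\rangle$, where $n=N-1\ge1$. Inner products are antilinear in the first argument. For a unit vector $\psi$, put $P_\psi=|\psi\rangle\langle\psi|$ and $P_\psi^\perp=I-P_\psi$. We write $D_{\rm tr}$ for trace distance and $\mathrm{Sym}^m$ for the symmetric subspace.

A *completion* of $\psi$ is a unitary $U$ on $\mathcal H$ with $U|0\rangle=\psi$. In a *Haar completion*, the other $n$ columns form a Haar-random isometry onto $\psi^\perp$. An algorithm can turn any completion into a Haar completion by precomposing it with one Haar-random unitary that fixes $|0\rangle$.

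After purification and padding, a $q$-query algorithm alternates fixed unitaries with $q$ applications of $U\otimes I$. We may formally substitute any matrix for $U$. Let $\Phi(x,Y)$ be the final vector when this matrix has first column $x\in\mathbb C^N$ and remaining columns $Y\in\mathbb C^{N\times n}$. It is a homogeneous polynomial of degree $q$ in $(x,Y)$.

**Definition 2.1** (Labeling problem). A labeling problem consists of a set $\mathcal X$ of unit vectors in $\mathcal H$, a finite set $\mathcal L$, and a map $\ell:\mathcal X\to\mathcal L$ that depends only on $P_\psi$. Its copy complexity $M$ is the least number of copies from which $\ell(\psi)$ can be found with probability at least $2/3$ for every $\psi\in\mathcal X$. Its forward-query complexity $Q$ is the least number of queries that achieves this for every completion of every $\psi\in\mathcal X$.

### 2.2 Polynomials in a random isometry

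Let $p\ge n$, and let $Z$ be a Haar-random $p\times n$ isometry. Let $\mathcal P$ be the space of polynomials in the entries of $Z$, without their conjugates, with inner product $\langle f,h\rangle=\mathbf E[\bar f h]$. Polynomials that are homogeneous of different degrees in some row are orthogonal, by phase invariance.

For a partition $\lambda$ with at most $n$ rows, let $\pi_\lambda$ be the Schur functor. It respects products and adjoints of matrices. The box in row $i$ and column $j$ has content $c=j-i$. Put $(p)_\lambda=\prod_{\square\in\lambda}(p+c(\square))$. The corresponding representation of $\mathrm U(p)$ has dimension $d_\lambda(p)=(p)_\lambda/H_\lambda$, where $H_\lambda$ is the product of the hook lengths.

We use three standard facts [13, 14].

1. **Cauchy decomposition.** We have an orthogonal decomposition $\mathcal P=\bigoplus_\lambda\mathcal P_\lambda$, where $\mathcal P_\lambda$ is spanned by the functions $\langle a|\pi_\lambda(Z)|b\rangle$.
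2. **Schur orthogonality.**
$$
\mathbf E\big[\pi_\lambda(Z)|b\rangle\langle b'|\pi_\lambda(Z)^\dagger\big]=\frac{\langle b'|b\rangle}{d_\lambda(p)}\,I. \tag{1}
$$
3. **Gaussian comparison.** Let $\langle\cdot,\cdot\rangle_{\rm G}$ be the inner product for independent standard complex Gaussian entries. The spaces $\mathcal P_\lambda$ are again orthogonal, and $\langle f,h\rangle_{\rm G}=(p)_\lambda\langle f,h\rangle$ on $\mathcal P_\lambda$.

For an $n$-tuple $f=(f^1,\dots,f^n)$ of polynomials and a polynomial $h$, write
$$
z_if=\sum_lZ_{il}f^l,\qquad \partial_ih=(\partial h/\partial Z_{il})_{l=1}^n .
$$
Since $Z$ is an isometry, $\sum_{i=1}^p\|z_if\|^2=\|f\|^2$.

**Lemma 2.2** (Integration by parts). *Let $1\le q\le n$ and $L=p-q+1$. On $n$-tuples $f$ of degree less than $q$, there is an operator $0\preceq R\preceq I/L$ such that*
$$
\langle z_if,h\rangle=\langle Rf,\partial_ih\rangle \tag{2}
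$$
*for every row $i$ and every $h\in\mathcal P$. If $f$ also has degree at most $d$ in row $i$, then*
$$
\|z_if\|^2\le\frac{d+1}{L}\|f\|^2. \tag{3}
$$

Appendix A contains the proof. These statements apply componentwise to polynomials with values in a workspace, and the rows may be taken in any orthonormal basis.

## 3 Reduction from forward queries to unbiased estimators

### 3.1 The reduction theorem and the estimator

Fix a $q$-query algorithm and a Hermitian operator $O$ on its final state with $\|O\|\le1$. Let $g(\psi)$ be the expectation of $O$, averaged over a Haar completion of $\psi$.

**Theorem 3.1** (Estimation of the Haar-averaged output). *Let $1\le q\le N/10$ and $m\ge7q$. There is a Hermitian operator $G$ on $\mathrm{Sym}^m(\mathcal H)$ such that, for every unit vector $\psi$, measuring $G$ on $\psi^{\otimes m}$ has mean $g(\psi)$ and variance at most $16q/m$.*

In this section $p=N$, so that the law of $Z$ does not depend on $\psi$. Let $K$ act on $\mathcal P_\lambda$ as the scalar $d_\lambda(N)/d_\lambda(n)$.

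**Lemma 3.2.** *Let $f,h\in\mathcal P$, and let $A,B$ be $N\times N$ matrices.*

1. *The number $\langle f(BZ),K\,h(AZ)\rangle$ depends on $A$ and $B$ only through $AB^\dagger$.*
2. *If $AB^\dagger=P_\psi^\perp$, this number equals $\mathbf E[\overline{f(Y)}h(Y)]$, where $Y$ is a Haar-random isometry onto $\psi^\perp$.*
3. *On polynomials of degree at most $q\le n$, we have $\|K\|\le N/(N-q)$.*

*Proof.* By linearity and orthogonality, it suffices to take $f=\langle a'|\pi_\lambda(Z)|b'\rangle$ and $h=\langle a|\pi_\lambda(Z)|b\rangle$. By (1), the number in question is
$$
\langle b'|b\rangle\,\langle a|\pi_\lambda(AB^\dagger)|a'\rangle/d_\lambda(n).
$$
This proves the first claim.

For the second, write $Y=Y_0V$, with $Y_0$ a fixed isometry onto $\psi^\perp$ and $V$ Haar-random in $\mathrm U(n)$. Equation (1) for $V$ gives the same expression with $Y_0Y_0^\dagger=P_\psi^\perp$ in place of $AB^\dagger$.

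For the third, list the boxes of $\lambda$ row by row. The $t$th box has content at least $1-t$, so
$$
\frac{d_\lambda(N)}{d_\lambda(n)}=\prod_{\square\in\lambda}\frac{N+c(\square)}{N-1+c(\square)}\le\prod_{t=1}^q\frac{N+1-t}{N-t}=\frac N{N-q}.\qquad\blacksquare
$$

For arbitrary vectors $\psi,\phi\in\mathcal H$, define
$$
\gamma(\psi,\phi)=\Big\langle\Phi(\psi,Z),\ (K\otimes O)\,\Phi\big(\phi,\ (\langle\psi|\phi\rangle I-|\phi\rangle\langle\psi|)Z\big)\Big\rangle. \tag{4}
$$
Only terms with the same degree in $Z$ on both sides contribute. Hence $\gamma$ is a polynomial that is homogeneous of degree $q$ in $\bar\psi$ and of degree $q$ in $\phi$. There is therefore a unique operator $G$ on $\mathrm{Sym}^m(\mathcal H)$ with
$$
\langle\psi^{\otimes m}|G|\phi^{\otimes m}\rangle=\langle\psi|\phi\rangle^{m-q}\,\gamma(\psi,\phi). \tag{5}
$$
For unit $\psi$, Lemma 3.2 gives $\gamma(\psi,\psi)=g(\psi)$. An operator on $\mathrm{Sym}^m$ is determined by its expectations on tensor powers. These expectations are real, so $G$ is Hermitian and has the required mean.

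### 3.2 Bounding the variance

Fix a unit vector $\psi$. For a polynomial $F$ in $\theta\in\psi^\perp$ with values in a Hilbert space, let $F_j$ be the linear map on $\mathrm{Sym}^j(\psi^\perp)$ defined by
$$
F(\theta)=\sum_jF_j(\theta^{\otimes j}).
$$
We write $\|F_j\|$ for its operator norm. In particular, $\theta\mapsto\gamma(\psi,\psi+\theta)$ defines linear functionals $\gamma_0,\dots,\gamma_q$.

We have $(\psi+\theta)^{\otimes m}=\sum_J\binom mJ^{1/2}\iota_J(\theta^{\otimes J})$. Here $\iota_J$ maps $\mathrm{Sym}^J(\psi^\perp)$ isometrically onto the sector of $\mathrm{Sym}^m(\mathcal H)$ with $J$ particles outside $\psi$. Equation (5) gives $\langle\psi^{\otimes m}|G\,\iota_J=\binom mJ^{-1/2}\gamma_J$. The sectors are orthogonal and span the space, so
$$
\operatorname{Var}_\psi(G)=\sum_{J=1}^q\frac{\|\gamma_J\|^2}{\binom mJ}. \tag{6}
$$

**Lemma 3.3.** *If $1\le J\le q\le N/10$, then $\|\gamma_J\|^2\le2.2\cdot3.5^J\binom qJ$.*

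*Proof.* Set
$$
L=N-q+1,\qquad \kappa=\frac{J+1}L,\qquad s=\kappa^{-1/2}.
$$
Choose an orthonormal basis $e_1,\dots,e_n$ of $\psi^\perp$. Let $z_1,\dots,z_n$ be the corresponding rows of $Z$, let $\zeta=\langle\psi|Z$ be the last row, and put $W=P_\psi^\perp Z$. By (3),
$$
s\|\zeta f\|\le\|f\| \tag{7}
$$
for every tuple $f$ of total degree less than $q$ and degree at most $J$ in $\zeta$.

*Step 1: moving the perturbation to one side.* Take $A=P_\psi^\perp+s|\theta\rangle\langle\psi|$ and $B=P_\psi^\perp-s^{-1}P_\psi$. Then $AB^\dagger=I-|\psi+\theta\rangle\langle\psi|$. By Lemma 3.2 and (4),
$$
\gamma(\psi,\psi+\theta)=\langle\chi,(K\otimes O)F^{\rm fin}(\theta)\rangle,
$$
where
$$
\chi=\Phi(\psi,\,W-s^{-1}\psi\zeta),\qquad F^{\rm fin}(\theta)=\Phi(\psi+\theta,\,W+s\theta\zeta).
$$
The vector $\chi$ does not depend on $\theta$.

Let $\Pi$ project onto degree at most $J$ in $\zeta$. It commutes with $K$, because multiplying a row by a phase preserves every $\mathcal P_\lambda$. In $F^{\rm fin}$, each factor of $\zeta$ comes with a factor of $\theta$, so $\Pi F_J^{\rm fin}=F_J^{\rm fin}$. Therefore
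$$
\|\gamma_J\|\le\frac N{N-q}\,\|\Pi\chi\|\,\|F_J^{\rm fin}\|. \tag{8}
$$

In both runs, write the vector just before a query as
$$
F=|0\rangle\otimes f^0+\sum_{l=1}^n|l\rangle\otimes f^l,\qquad f=(f^1,\dots,f^n),
$$
and let $F'$ be the vector just after it. The vector $F$ has degree less than $q$ in $Z$. The fixed unitaries between queries preserve all the norms considered below.

*Step 2: the run that produces $\chi$.* Here
$$
F'=\psi\otimes(f^0-s^{-1}\zeta f)+\sum_{i=1}^ne_i\otimes z_if .
$$
Without the term containing $\zeta$, this map is a contraction that commutes with $\Pi$. Since $\Pi\zeta f=\Pi\zeta\Pi f$, equation (7) gives $\|\Pi F'\|\le(1+\kappa)\|\Pi F\|$. Hence
$$
\|\Pi\chi\|\le e^{q\kappa}. \tag{9}
$$

*Step 3: the run that produces $F^{\rm fin}$.* Here
$$
F'=\psi\otimes f^0+\sum_{i=1}^ne_i\otimes(z_if+\theta_iu),\qquad u=f^0+s\zeta f .
$$
Let $x_j=\|F_j\|^2$ and $x_j'=\|F_j'\|^2$, with $x_{-1}=0$. For $j\le J$, the values of $f_j$ have degree at most $J$ in $\zeta$. Thus (7) gives
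$$
\|u_j\|^2\le2x_j. \tag{10}
$$

Fix $1\le j\le J$ and a unit vector $v\in\mathrm{Sym}^j(\psi^\perp)$. Write $v=\sum_ie_i\otimes v_i$, so that $\sum_i\|v_i\|^2=1$ and $(\theta_iu)_j(v)=u_{j-1}(v_i)$. Expanding the square and using (10), we obtain
$$
\|F'_j(v)\|^2\le x_j+2x_{j-1}+2\operatorname{Re}C,\qquad C=\sum_{i=1}^n\langle z_if_j(v),u_{j-1}(v_i)\rangle .
$$

It remains to bound the interference term $C$. The vector $F$ depends on $Z$ only through $W+s\theta\zeta$. The chain rule gives $\partial_\zeta F=s\sum_i\theta_i\partial_iF$. Applying this to $u=f^0+s\zeta f$ yields
$$
\sum_{i=1}^n\theta_i\,\partial_iu=s^{-1}\partial_\zeta u-f .
$$
Now apply (2) to the rows $z_i$, substitute this identity, and apply (2) in reverse to the row $\zeta$:
$$
C=\Big\langle Rf_j(v),\sum_i\partial_iu_{j-1}(v_i)\Big\rangle
=s^{-1}\langle\zeta f_j(v),u_j(v)\rangle-\langle Rf_j(v),f_j(v)\rangle .
$$
Since $R\succeq0$, equations (7) and (10) imply $\operatorname{Re}C\le\sqrt2\,\kappa x_j$. Taking the supremum over $v$ gives
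$$
x_j'\le(1+3\kappa)x_j+2x_{j-1}.
$$
This also holds for $j=0$, where $x_0'\le x_0$. Initially $x_0=1$ and $x_j=0$ for $j>0$. After $q$ queries,
$$
\|F_J^{\rm fin}\|^2\le e^{3q\kappa}\,2^J\binom qJ. \tag{11}
$$

*Step 4: combining the bounds.* We have $q\kappa\le(J+1)/9$ and $N/(N-q)\le10/9$. Equations (8), (9), and (11) give
$$
\|\gamma_J\|^2\le(10/9)^2e^{5/9}\,(2e^{5/9})^J\binom qJ\le2.2\cdot3.5^J\binom qJ.\qquad\blacksquare
$$

*Proof of Theorem 3.1.* Use (6), Lemma 3.3, and $\binom qJ/\binom mJ\le(q/m)^J$. Since $3.5q/m\le1/2$,
$$
\operatorname{Var}_\psi(G)\le2.2\sum_{J\ge1}\left(\frac{3.5q}m\right)^J\le\frac{16q}m.\qquad\blacksquare
$$

## 4 Lower bounds for decision and identification with forward queries

### 4.1 Transfer of copy lower bounds

With two labels, it suffices to measure the sign of $G$. With more labels, the estimators for different outcomes need not commute. We combine them by the Bernstein–Vazirani algorithm [11], whose tolerance to errors is the basis of the quantum Goldreich–Levin theorem [12].

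**Theorem 4.1.** *Every labeling problem on $\mathbb C^N$ satisfies $\min\{M/1600,N/10\}\le Q\le M$.*

*Proof.* Each query can prepare a copy, so $Q\le M$. If $Q=0$, then $M=0$. It remains to show that $M\le1600Q$ when $1\le Q\le N/10$.

Take an optimal algorithm with final measurement $(E_x)_{x\in\mathcal L}$. For $y\in\{0,1\}^{\mathcal L}$, apply Theorem 3.1 to $O_y=\sum_x(-1)^{y_x}E_x$ with $m=1600Q$. This gives an estimator $G_y$ with mean $g_y(\psi)$ and variance at most $1/100$. Correctness of the algorithm implies
$$
(-1)^{y_{\ell(\psi)}}g_y(\psi)\ge1/3\qquad(\psi\in\mathcal X).
$$

Let $X_y=\operatorname{sgn}(G_y)$, with $\operatorname{sgn}(0)=1$. This is a Hermitian unitary. By Chebyshev's inequality, measuring it on $\psi^{\otimes m}$ returns $(-1)^{y_{\ell(\psi)}}$ except with probability $0.09$. Hence
$$
(-1)^{y_{\ell(\psi)}}\langle\psi^{\otimes m}|X_y|\psi^{\otimes m}\rangle\ge0.82 .
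$$

Prepare the uniform superposition over $y$, apply $X_y$ to the copies controlled on $y$, and measure the $y$ register in the Hadamard basis. The outcome is the indicator string of $\ell(\psi)$ with probability
$$
\big\|\mathbf E_y\,(-1)^{y_{\ell(\psi)}}X_y\psi^{\otimes m}\big\|^2\ge0.82^2>2/3.\qquad\blacksquare
$$

### 4.2 Separated problems and mixed states

A labeling problem can also be posed for mixed states on $\mathbb C^D$. Then $M$ counts copies of the mixed state. The query algorithm must succeed for every unitary on $\mathbb C^D\otimes\mathbb C^{D'}$ that prepares a purification, where $D'\ge D$ is fixed and $N=DD'$.

**Corollary 4.2.** *Theorem 4.1 also holds for mixed-state labeling problems. In either setting, if states with different labels are at trace distance at least $\varepsilon$, then $Q=\Omega(\varepsilon^2M)$, with an absolute implied constant.*

*Proof.* The random purification channel [3, Lemma 2.11] maps $m$ copies of a mixed state to $m$ copies of one uniformly random purification. Labeling the purifications therefore needs at least $M$ copies, and Theorem 4.1 applies to that pure-state problem.

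A state of rank $t$ in dimension $D$ can be estimated to trace distance $\varepsilon/3$ from $O(tD/\varepsilon^2)$ copies [17]. Such an estimate determines the label. Hence $M=O(N/\varepsilon^2)$ in both settings, and $\min\{M,N\}=\Omega(\varepsilon^2M)$. $\blacksquare$

For example, mixedness testing has $M=\Theta(D/\varepsilon^2)$ for $\varepsilon$ below an absolute constant [16]. If also $\varepsilon\ge D^{-1/2}$, its forward-query complexity is $\Theta(D/\varepsilon^2)$, already with $D'=D$.

### 4.3 Optimality of the threshold

The following *Dicke algorithm* is used here and in Section 5. It prepares the symmetric state with $a$ particles in $|0\rangle$ and $b$ particles in $|1\rangle$, and applies a Haar completion $U$ to each particle. The output has $a$ particles in $\psi$ and $b$ particles in the uniformly random mode $U|1\rangle\perp\psi$. On average, the latter particles are maximally mixed on $\mathrm{Sym}^b(\psi^\perp)$.

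Let $\mathcal S\ni\psi$ have dimension $r\ge2$, and let $\beta$ count the particles in $\mathcal S\cap\psi^\perp$. Given $U$, it is binomial with $b$ trials. The success probability of a trial has mean $(r-1)/n$ and second moment $r(r-1)/(n(n+1))$. Therefore
$$
\mu:=\mathbf E\beta=\frac{b(r-1)}n,\qquad \mathbf E\beta^2\le\mu+2\mu^2. \tag{12}
$$

**Theorem 4.3.** *Two known pure states in $\mathbb C^N$ at trace distance $\varepsilon>0$ can be distinguished with $O(\sqrt N/\varepsilon)$ forward queries. Since $M=\Theta(\varepsilon^{-2})$ for this problem, $Q=O(\sqrt{MN})$.*

*Proof.* If $\varepsilon>1/(10\sqrt N)$, use $O(\varepsilon^{-2})$ copies. Otherwise, up to phases, write the states as $\psi_0$ and $\psi_1=\cos\varphi\,\psi_0+\sin\varphi\,w$, where $w\perp\psi_0$ and $\sin\varphi=\varepsilon$. Then $\varphi\le1/(5\sqrt n)$.

Run the Dicke algorithm with $a=b=\lfloor\sqrt n/(5\varphi)\rfloor\ge n$, and count the particles in the mode $\psi_0$. If $\psi=\psi_0$, the count is always $a$.

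Suppose that $\psi=\psi_1$, and take $\mathcal S=\operatorname{span}\{\psi_0,w\}$. Given $\beta$, the count equals $a$ with probability $\alpha^2$, where
$$
\alpha=\langle a,\beta|e^{\varphi X}|a,\beta\rangle=\langle a,\beta|\cos(\varphi|X|)|a,\beta\rangle,\qquad X=c_1^\dagger c_0-c_0^\dagger c_1 .
$$
Here $c_0,c_1$ are the annihilation operators of the two modes. Direct calculation gives
$$
\|X|a,\beta\rangle\|^2=v:=(a+1)\beta+a(\beta+1),
$$
$$
\|X^2|a,\beta\rangle\|^2=v^2+(a+1)(a+2)\beta(\beta-1)+a(a-1)(\beta+1)(\beta+2)\le3v^2 .
$$

Put $x=\varphi^2v$. If $x\le1$, the Taylor bounds for cosine give $0\le\alpha\le1-x/2+x^2/8\le1-3x/8$. Consequently $1-\alpha^2\ge\frac38(x-x^2)$ for every $x\ge0$.

Since $\mu=a/n\ge1$, equation (12) gives $\mathbf Ex^2\le3(\mathbf Ex)^2$. Also $2a^2/n\le\mathbf Ev\le4a^2/n$, so $0.02\le\mathbf Ex\le0.16$. The count thus differs from $a$ with probability at least $1/300$. A constant number of independent runs solves the problem. $\blacksquare$

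## 5 The optimal error of simulation by copies

Fix a subspace $\mathcal S\subseteq\mathcal H$ of dimension $r$. For a $q$-query algorithm $\mathcal A$, let $\rho_{\mathcal A}(\psi)$ be its output averaged over a Haar completion. Define
$$
\Delta(q,m,r,N)=\sup_{\mathcal A}\ \inf_{\mathfrak S}\ \max_{\psi\in\mathcal S,\ \|\psi\|=1}D_{\rm tr}\big(\rho_{\mathcal A}(\psi),\mathfrak S(P_\psi^{\otimes m})\big),
$$
where $\mathfrak S$ ranges over quantum channels.

**Theorem 5.1.** *Let $2\le r\le N$ and $m\ge q\ge1$. Then*
$$
\Delta(q,m,r,N)\ge\frac1{96}\min\left\{1,\frac{q^2(r-1)}{N(m+r)}\right\}.
$$
*If also $q\le N/10$, then*
$$
\Delta(q,m,r,N)\le10\,\frac{q^2(r-1)}{N(m+r)} .
$$

The lower bound uses the Dicke algorithm, which can randomize the completion itself. Choosing another distribution of completions therefore does not avoid it.

### 5.1 Lower bound

**Lemma 5.2.** *Let $1\le\beta\le a+1$. Let $\mathcal C$ be a $\mathrm U(\mathcal S)$-covariant completely positive map from operators on $\mathrm{Sym}^m(\mathcal S)$ to operators on $\mathrm{Sym}^{a+\beta}(\mathcal S)$, normalized by $\operatorname{Tr}\mathcal C(P_\psi^{\otimes m})=1$. In this output state, the number of particles in $\psi$ differs from $a$ with probability at least*
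$$
\frac13\min\left\{1,\frac{(a+1)\beta}{m+r}\right\}.
$$

Appendix B contains the proof.

*Proof of the lower bound in Theorem 5.1.* Take the Dicke algorithm with $a=\lfloor q/2\rfloor$ and $b=\lceil q/2\rceil$. Its output is covariant under $\mathrm U(\mathcal S)$. Twirling a simulator does not increase its worst-case error, so we may assume that the simulator is covariant.

For $0\le\beta\le b$, project the simulator's output onto
$$
\mathrm{Sym}^{a+\beta}(\mathcal S)\otimes\mathrm{Sym}^{b-\beta}(\mathcal S^\perp)\subseteq\mathrm{Sym}^q(\mathcal H)
$$
and discard the second factor. Let $p_\beta'$ be the weight of this sector, and let $p_\beta$ be its weight in the true output. Let $\epsilon_\beta$ be the simulator's conditional probability that the number of particles in $\psi$ differs from $a$. Set $\epsilon_\beta=1$ if $p_\beta'=0$.

Measuring the sector and this particle number shows that
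$$
2D_{\rm tr}\ge\sum_\beta\big(|p_\beta-p_\beta'(1-\epsilon_\beta)|+p_\beta'\epsilon_\beta\big)\ge\sum_\beta p_\beta\epsilon_\beta .
$$
By Lemma 5.2, $D_{\rm tr}\ge\frac16\mathbf E\min\{1,X\}$, where $X=(a+1)\beta/(m+r)$ and $\beta$ has law $(p_\beta)$.

Put $x=\mathbf EX$. Since $a+1\le m+r$, equation (12) gives
$$
x\ge\frac{q^2(r-1)}{4N(m+r)},\qquad \mathbf EX^2\le x+2x^2 .
$$
By Cauchy–Schwarz,
$$
\mathbf E\min\{1,X\}\ge\mathbf E\frac X{1+X}\ge\frac{x^2}{x+\mathbf EX^2}\ge\frac14\min\{1,x\}.
$$
Combining these inequalities proves the bound. $\blacksquare$

### 5.2 Upper bound

Fix a unit vector $e\in\mathcal S$. Put $\mathcal B=\mathcal S\cap e^\perp$ and $k=r-1$, and let $P_{\mathcal B}$ project the query register onto $\mathcal B$. Reference [1] bounds the probability of ever reaching $\mathcal B$. We need to bound the total weight placed there.

**Lemma 5.3.** *Run a $q$-query algorithm on a Haar completion of $e$, where $q\le N/10$. Let $h_t$ be the sum, over the first $t$ queries, of the expected weight on $\mathcal B$ just after the query. Then $h_q\le1.2\,qk/N$.*

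*Proof.* Use Section 2.2 with $p=n$ for the random block of the completion, choosing $k$ of the rows to span $\mathcal B$. Regard the state of the algorithm as a polynomial in this block, and decompose it orthogonally by its degrees in the individual rows.

A query increases the mean total degree in the $k$ chosen rows by exactly the weight that it outputs on $\mathcal B$. This mean degree is therefore $h_t$ after $t$ queries. Summing (3) over those rows gives
$$
h_t-h_{t-1}\le\frac{k+h_{t-1}}{N-q}.
$$
Hence $h_q\le k(e^{q/(N-q)}-1)\le1.2\,qk/N$. $\blacksquare$

Let $U_0$ be a Haar completion of $e$, let $\omega$ be a uniform phase, and let $Y$ be Haar-random in $\mathrm U(\mathcal B)$, all independent. With respect to $\mathcal H=\mathbb Ce\oplus\mathcal B\oplus\mathcal S^\perp$, the unitary
$$
(\omega\oplus Y\oplus I)\,U_0
$$
is a Haar completion of $e$ up to a global phase. The simulator samples $U_0$ itself, so we absorb $U_0$ into the algorithm.

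Purify the remaining randomness in the space of polynomials in $(\omega,Y)$,
$$
\mathcal T=\bigoplus_{a+|\nu|\le q}\mathcal T_{a,\nu},\qquad \mathcal T_{a,\nu}=\omega^a\,\mathcal P_\nu .
$$
Here $\mathcal P_\nu$ now refers to the $k\times k$ matrix $Y$, and the initial vector is the constant function $1$. A query becomes the isometry $\mathsf I$ that multiplies by $\omega\oplus Y\oplus I$. All query maps below are defined on the summands with $a+|\nu|<q$.

**Lemma 5.4** (Simulated query). *Let $m\ge q$ and $\eta=1/(m+r+1-q)$. There are unitary representations $\mathcal E_{a,\nu}\supseteq\mathcal T_{a,\nu}$ of $\mathrm U(\mathcal S)$ with direct sum $\mathcal E$, a subspace $\mathcal T\subseteq\mathcal E^-\subseteq\mathcal E$, and an isometric query map $\mathsf S$ on $\mathcal E\otimes\mathcal H$ that raises $a+|\nu|$ by at most one, with the following properties.*

1. *$\mathcal E_{0,\emptyset}=\mathrm{Sym}^m(\mathcal S)$, and the constant function $1$ is identified with $e^{\otimes m}$.*
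2. *$\mathsf S(T\otimes I)=(T\otimes T)\mathsf S$ for all $T\in\mathrm U(\mathcal S)$, where $T$ acts trivially on $\mathcal S^\perp$.*
3. *On $\mathcal T\otimes\mathcal H$, we have $\mathsf I^\dagger\mathsf S=I-\Theta$ with $0\preceq\Theta\preceq\eta P_{\mathcal B}$.*
4. *If $\xi\in\mathcal E^-\otimes\mathcal H$, then $\mathsf S\xi\in\mathcal E^-\otimes\mathcal H$, and its projection onto $\mathcal T\otimes\mathcal H$ lies in the range of $\mathsf I$.*

Appendix C contains the construction.

*Proof of the upper bound in Theorem 5.1.* First suppose that $m+r<2q$. Then $r<N$, so after a known rotation we may assume $\mathcal S\perp|0\rangle$. Theorem 3.3 of [1] gives $\Delta\le qk/(N-1)$ when this quantity is less than one, and the inequality is trivial otherwise. Since $2q/(m+r)>1$, the claimed bound follows.

Now let $m+r\ge2q$, so that $\eta\le2/(m+r)$. The simulator places $\psi^{\otimes m}$ in $\mathcal E_{0,\emptyset}$, answers the queries with $\mathsf S$, and discards $\mathcal E$.

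Write $\psi=Te$ with $T\in\mathrm U(\mathcal S)$. By property 2, the output equals that of the run on $e^{\otimes m}$ with $T$ inserted after every query. The same relation holds for the true averaged output. It therefore suffices to treat $\psi=e$ and an arbitrary algorithm.

*The distance between the purified states.* Fix $U_0$. Let $\xi_t$ and $\xi_t'$ be the true and simulated vectors after $t$ queries and the following fixed unitary $A_t$. Put
$$
\delta_t=\xi_t'-\xi_t,\qquad h=\sum_{t<q}\|P_{\mathcal B}\xi_t\|^2 .
$$
For $\xi$ with environment in $\mathcal T$, property 3 gives
$$
\|(\mathsf S-\mathsf I)\xi\|^2=2\langle\xi,\Theta\xi\rangle\le2\eta\|P_{\mathcal B}\xi\|^2. \tag{13}
$$
Since $\delta_0=0$, the triangle inequality and Cauchy–Schwarz give $\|\delta_t\|^2\le2\eta qh$ for all $t$.

*The first-order term.* We next show that an observable of the algorithm sees an error of order $\eta qh$, rather than its square root. Let $O$ be Hermitian, act only on the algorithm's registers, and satisfy $\|O\|\le1$. Define
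$$
\chi_q=O\xi_q,\qquad \chi_{t-1}=\mathsf I^\dagger A_t^\dagger\chi_t .
$$

Let $\hat\nu$ multiply $\mathcal T_{a,\nu}$ by $|\nu|$. The identity $\hat\nu\,\mathsf I=\mathsf I(\hat\nu+P_{\mathcal B})$ implies
$$
\langle\xi_q,\hat\nu\xi_q\rangle=h,\qquad \langle\chi_{t-1},(\hat\nu+P_{\mathcal B})\chi_{t-1}\rangle\le\langle\chi_t,\hat\nu\chi_t\rangle .
$$
As $O$ commutes with $\hat\nu$, summing the second relation gives
$$
\sum_{t<q}\|P_{\mathcal B}\chi_t\|^2\le h. \tag{14}
$$

In the expression $\langle\chi_t,\delta_t\rangle=\langle A_t^\dagger\chi_t,\mathsf S\xi_{t-1}'-\mathsf I\xi_{t-1}\rangle$, property 4 allows us to replace $A_t^\dagger\chi_t$ by its projection $\mathsf I\chi_{t-1}$. Thus
$$
\langle\chi_t,\delta_t\rangle=\langle\chi_{t-1},\delta_{t-1}\rangle+\langle(\mathsf I-\mathsf S)\chi_{t-1},\mathsf S\delta_{t-1}\rangle-\langle\chi_{t-1},\Theta\xi_{t-1}\rangle .
$$
Summing over $t$ and using (13) and (14), we obtain $|\langle\chi_q,\delta_q\rangle|\le2\eta qh+\eta h\le3\eta qh$.

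The true and simulated expectations of $O$ therefore differ by at most
$$
2|\langle\chi_q,\delta_q\rangle|+\|\delta_q\|^2\le8\eta qh .
$$
So the trace distance is at most $4\eta qh$. Averaging over $U_0$ and applying Lemma 5.3 bounds it by $9.6\,q^2k/(N(m+r))$. $\blacksquare$

## Appendix A Proof of Lemma 2.2

Let $V\in\mathrm U(n)$ act on polynomials by $h(Z)\mapsto h(ZV)$ and on tuples by $f(Z)\mapsto Vf(ZV)$. Each $z_i$ intertwines these actions, and $\mathcal P_\lambda$ is the isotypic component of type $\lambda$.

By Pieri's rule, the tuples with entries in $\mathcal P_\lambda$ split orthogonally into isotypic components $\mathcal P_{\lambda,\lambda'}$, where $\lambda'$ is $\lambda$ with one box added. The map $z_i$ sends $\mathcal P_{\lambda,\lambda'}$ into $\mathcal P_{\lambda'}$.

In the Gaussian inner product, $\partial_i$ is the adjoint of $z_i$. For $f\in\mathcal P_{\lambda,\lambda'}$, the Gaussian comparison therefore gives
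$$
\langle z_if,h\rangle=\frac{\langle f,\partial_ih\rangle_{\rm G}}{(p)_{\lambda'}}=\frac{(p)_\lambda}{(p)_{\lambda'}}\langle f,\partial_ih\rangle=\frac{\langle f,\partial_ih\rangle}{p+c},
$$
where $c$ is the content of the added box. Define $R=1/(p+c)$ on $\mathcal P_{\lambda,\lambda'}$. Since $c\ge-|\lambda|\ge1-q$, we have $0\preceq R\preceq I/L$. This proves (2).

For (3), orthogonality allows us to assume that $f$ is homogeneous of degree $d$ in row $i$. Put $h=z_if$. Equation (2) and Euler's identity give
$$
\langle R\partial_ih,\partial_ih\rangle=\langle z_i\partial_ih,h\rangle=(d+1)\|h\|^2 .
$$
By Cauchy–Schwarz for the form defined by $R$,
$$
\|h\|^2=\langle Rf,\partial_ih\rangle\le\frac{\|f\|}{\sqrt L}\,\sqrt{d+1}\,\|h\|.\qquad\blacksquare
$$

## Appendix B Proof of Lemma 5.2

Take $\psi$ as mode $0$ of $\mathcal S$, and number the other modes $1,\dots,k$, where $k=r-1$. On the input and output spaces, put $E_i=c_i^\dagger c_0$ for $1\le i\le k$. These operators commute with each other. If $\hat n_0$ and $\hat n_\perp$ count the particles in mode $0$ and in the other modes, then
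$$
\sum_iE_i^\dagger E_i=\hat n_0(\hat n_\perp+k),\qquad \sum_iE_iE_i^\dagger=(\hat n_0+1)\hat n_\perp. \tag{15}
$$

Write $P=P_\psi^{\otimes m}$ and $\rho=\mathcal C(P)$. Let $\Pi_\alpha$ project the output onto $\hat n_0=\alpha$, and put $w_\alpha=\operatorname{Tr}(\Pi_\alpha\rho)$, with $w_{-1}=0$.

Differentiating covariance gives $\mathcal C([E,X])=[E,\mathcal C(X)]$ for every $E\in\mathfrak{gl}(\mathcal S)$. Since $PE_i=0$ and $PE_j^\dagger E_i=m\delta_{ij}P$, we obtain
$$
\mathcal C(E_iP)=[E_i,\rho],
$$
$$
\mathcal C(E_iPE_j^\dagger)=m\delta_{ij}\rho+E_i\rho E_j^\dagger-E_iE_j^\dagger\rho-\rho E_j^\dagger E_i+E_j^\dagger\rho E_i. \tag{16}
$$

Let $V$ be a Stinespring operator for $\mathcal C$, and define
$$
x=\Pi_{a+1}V\psi^{\otimes m},\qquad y=\Pi_{a+1}\sum_iE_i^\dagger VE_i\psi^{\otimes m}.
$$
Put $\sigma=(a+1)\beta$ and $\tau=(a+1)(\beta+k-1)$. By (15),
$$
\|x\|^2=w_{a+1},\qquad \langle x,y\rangle=\sum_i\operatorname{Tr}\big(\Pi_{a+1}E_i^\dagger[E_i,\rho]\big)=\tau w_{a+1}-\sigma w_a .
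$$
Similarly, $\|y\|^2=\sum_{i,j}\operatorname{Tr}\big(\Pi_{a+1}E_i^\dagger\,\mathcal C(E_iPE_j^\dagger)E_j\big)$. The five terms of (16) contribute, in order,
$$
\|y\|^2=m\sigma w_a+\tau^2w_{a+1}-\tau\sigma w_a-a(\beta+k)\sigma w_a+a(\beta+1)\sigma w_{a-1}.
$$

Substitute these values into $|\langle x,y\rangle|^2\le\|x\|^2\|y\|^2$, cancel $\tau^2w_{a+1}^2$, and divide by $\sigma$. This gives
$$
\sigma w_a^2\le w_{a+1}\big[(m+k+\beta-a-1)w_a+a(\beta+1)w_{a-1}\big].
$$

Let $\epsilon=1-w_a$. We have $\beta\le a+1$, $a(\beta+1)\le2\sigma$, $w_{a+1}\le\epsilon$, and $w_{a+1}w_{a-1}\le\epsilon^2/4$. Therefore
$$
\sigma\,(w_a^2-\epsilon^2/2)\le(m+r)\,\epsilon\,w_a .
$$
If $\epsilon>1/3$, the lemma holds. Otherwise $w_a\ge2/3$ and $\epsilon^2/2\le w_a^2/8$, so $\epsilon\ge\frac7{12}\,\sigma/(m+r)$. $\blacksquare$

## Appendix C Proof of Lemma 5.4

**The true query.** Let $T\in\mathrm U(\mathcal B)$ act on polynomials by $f(Y)\mapsto f(T^{-1}Y)$. Then $\mathcal P_\nu\cong\overline V_\nu\otimes\mathcal M_\nu$, where $\overline V_\nu$ is the conjugate of the irreducible representation $\nu$ and $\mathcal M_\nu$ is a multiplicity space.

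Multiplication by $Y$ intertwines this action with the joint action on the polynomial and the output register. By Schur's lemma and Pieri's rule, $\mathsf I$ acts on $\mathcal T_{a,\nu}\otimes\mathcal B$ as
$$
\sum_{\nu'=\nu+\square}j_{\nu\nu'}\otimes p_{\nu\nu'}. \tag{17}
$$
Here $j_{\nu\nu'}:\overline V_\nu\to\overline V_{\nu'}\otimes\mathcal B$ is an equivariant isometry. The maps $p_{\nu\nu'}:\mathcal M_\nu\otimes\mathcal B\to\mathcal M_{\nu'}$ satisfy $\sum_{\nu'}p_{\nu\nu'}^\dagger p_{\nu\nu'}=I$. On input $e$, the map $\mathsf I$ raises $a$ by one. On inputs in $\mathcal S^\perp$, it is the identity.

**The simulated query.** Choose an orthonormal basis $e_1=e,e_2,\dots,e_r$ of $\mathcal S$, with corresponding generators $E_{ij}$. Let $V_\Lambda$ be the irreducible representation of $\mathrm U(\mathcal S)$ with highest weight
$$
\Lambda(a,\nu)=(m-a,-\nu_k,\dots,-\nu_1).
$$
The largest eigenvalue of $E_{11}$ on it is $m-a$. The corresponding eigenspace, which we call the *top space*, is isomorphic to $\overline V_\nu$ under $\mathrm U(\mathcal B)$. Fix such an isomorphism and set
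$$
\mathcal E_{a,\nu}=V_{\Lambda(a,\nu)}\otimes\mathcal M_\nu .
$$
This embeds $\mathcal T_{a,\nu}$ in $\mathcal E_{a,\nu}$ and gives property 1.

Whenever $\Lambda$ is obtained from $\Lambda'$ by raising one entry by one, there is an equivariant isometry $\iota:V_\Lambda\to V_{\Lambda'}\otimes\mathcal S$, unique up to phase. Define $\mathsf S$ on $\mathcal E_{a,\nu}\otimes\mathcal H$ as follows.

- On input $e$, apply $\iota$ with $\Lambda'=\Lambda(a+1,\nu)$.
- On inputs in $\mathcal B$, apply (17) with each $j_{\nu\nu'}$ replaced by $\iota$ for $\Lambda'=\Lambda(a,\nu')$.
- On inputs in $\mathcal S^\perp$, apply the identity.

The images of different $\Lambda$ are orthogonal, because they are inequivalent representations. For a fixed $\Lambda$, the three cases have orthogonal images. Hence $\mathsf S$ is an isometry, and property 2 holds.

**Property 3.** Let $v$ be a unit vector in the top space of $V_\Lambda$. On input $e$, conservation of the $E_{11}$-weight puts $\iota v$ in the top space of $V_{\Lambda'}$ tensored with $e$. By Schur's lemma, we can choose the phase of $\iota$ so that $\mathsf S=\mathsf I$ there.

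For an input in $\mathcal B$, suppose that $\nu'$ has its new box in row $s$. Write
$$
\iota v=y\otimes e_1+\sum_{j\ge2}x_j\otimes e_j .
$$
Each $x_j$ lies in the top space. The vector $y$ has $E_{11}$-weight $m-a-1$ and is orthogonal to that space.

The raising operators $E_{1j}$, for $j\ge2$, annihilate $v$. Taking the $e_1$ component of the resulting identity for $\iota v$ gives
$$
x_j=-E_{1j}y .
$$
The operator $\sum_{i,j}E_{ij}\otimes|e_j\rangle\langle e_i|$ is half a difference of quadratic Casimir operators. If $\Lambda$ and $\Lambda'$ differ in entry $t$, it acts on the range of $\iota$ as the scalar $c=\Lambda_t'-t+1$. Here $t=r+1-s$, so $c=s-r-\nu_s'$. The $e_1$ component of this eigenvalue equation reads
$$
(m-a-1)\,y+\sum_{j\ge2}E_{j1}x_j=c\,y .
$$
Taking the inner product with $y$ gives $\sum_j\|x_j\|^2=(m-a-1-c)\|y\|^2$. Since $\|\iota v\|=1$,
$$
\|y\|^2=\frac1{m-a+r+\nu_s'-s}\le\eta .
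$$
The inequality uses $\nu_s'-s\ge1-|\nu'|$ and $a+|\nu'|\le q$.

By Schur's lemma, the map $v\mapsto\sum_{j\ge2}x_j\otimes e_j$ is a multiple of $j_{\nu\nu'}$. Choose the phase of $\iota$ so that this multiple is nonnegative. It then equals $1-\vartheta_{a\nu\nu'}$ with $0\le\vartheta_{a\nu\nu'}\le\eta$. The maps $j_{\nu\nu'}$ for different $\nu$ have orthogonal ranges. Hence on $\mathcal T_{a,\nu}\otimes\mathcal B$,
$$
\Theta=\sum_{\nu'}\vartheta_{a\nu\nu'}\;I\otimes p_{\nu\nu'}^\dagger p_{\nu\nu'},
$$
and $\Theta=0$ on the other inputs. This proves property 3.

**Property 4.** Call a representation of $\mathrm U(\mathcal B)$ *copolynomial* if all its irreducible summands have the form $\overline V_\mu$ for partitions $\mu$. Let $\mathcal E^-$ be the largest copolynomial subrepresentation of $\mathcal E$. It contains $\mathcal T$.

Let $\xi\in\mathcal E^-\otimes\mathcal H$. By property 2, $\mathsf S\xi$ lies in a copolynomial subrepresentation for the joint action on the environment and the output. Its environment components lie in an equivariant image of this subrepresentation tensored with $\overline{\mathcal H}$, which is again copolynomial. Thus $\mathsf S\xi\in\mathcal E^-\otimes\mathcal H$.

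Now project $\mathsf S\xi$ onto $\mathcal T_{a',\nu'}\otimes\mathcal H$, and split the result according to the output register.

- A component with output in $\mathcal S^\perp$ was unchanged by the query, so it lies in the range of $\mathsf I$.
- A component with output $e$ has total $E_{11}$-weight $m-a'+1$. It vanishes unless $a'\ge1$, and in that case $\mathcal T_{a',\nu'}\otimes e=\mathsf I(\mathcal T_{a'-1,\nu'}\otimes e)$.
- A component with output in $\mathcal B$ has the form $\omega^{a'}g(Y)$, where $g$ is $\mathcal B$-valued and copolynomial under $g(Y)\mapsto Tg(T^{-1}Y)$. The entries of $f(Y)=Y^\dagger g(Y)$ are then copolynomial under $f(Y)\mapsto f(T^{-1}Y)$. By the Peter–Weyl theorem they are polynomials in $Y$, necessarily of degree $|\nu'|-1$. Hence $\omega^{a'}g=\mathsf I(\omega^{a'}f)$.

In each case the component lies in the range of $\mathsf I$. $\blacksquare$
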